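\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\K{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Alicki-Fannes-Winter technique beyond the quasi-classical settings: bounds for non-commuting states and their accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov's continuity and semicontinuity bounds for locally almost affine functions dominated by marginal entropies apply to quasi-classical pairs of states. We obtain versions for arbitrary pairs, for functions defined on all states where these entropies are finite.

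Under an energy constraint on both states we prove a faithful continuity bound assuming only the Gibbs condition. If the maximal entropy grows logarithmically (or as a power, in the limit of large energy), the main term is asymptotically the quasi-classical one times an explicit factor in $[1,5/4]$. In the power case this factor is optimal. For nonnegative functions we prove faithful semicontinuity bounds under a rank or energy constraint on one state only. The rank $d$ enters as $\sqrt d$, up to logarithms, and this cannot be avoided. The optimality claims concern the whole class of functions on a bipartite system.
\end{abstract}

\tableofcontents

\section{Introduction}

The recent article \cite{Sh}, which refines \cite{LCB}, develops a quasi-classical form of the Alicki-Fannes-Winter (AFW) technique \cite{AF,W}. It treats functions $f$ of a quantum state such that
\begin{gather}
-D^-h(p)\le f(p\rho+(1-p)\sigma)-pf(\rho)-(1-p)f(\sigma)\le D^+h(p),\label{LAA}\\
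-c^-S_m(\rho)\le f(\rho)\le c^+S_m(\rho),\label{growth}
\end{gather}
where $h$ is the binary entropy and $S_m$ is a sum of $m$ marginal entropies. Put $C=c^-+c^+$ and $D=D^-+D^+$, and let $F(E)$ be the maximal entropy at energy $E$. Theorem 2A in \cite{Sh} is the continuity bound
\begin{equation}\label{old}
|f(\rho)-f(\sigma)|\le C\eps F(E/\eps)+Dh(\eps)
\end{equation}
for states of energy at most $E$ at distance $\eps$. For $f\ge0$, Theorems 1B and 2B in \cite{Sh} give \emph{semicontinuity bounds}, that is, upper bounds on $f(\rho)-f(\sigma)$ under a rank or energy constraint on $\rho$ alone. All these bounds are \emph{faithful}: they vanish as $\eps\to0$. They require that $\rho$ and $\sigma$ commute or, more generally, be mixtures of one family of states with mixing measures at total variation distance $\eps$.

For arbitrary states at trace distance $\eps$, sharp results are known for particular functions, such as the entropy \cite{D++} and the finite-dimensional conditional entropy \cite{B+}. The energy-constrained bounds covering the whole class are those of \cite{Sh1,Sh2,Sh3}. They assume $F(E)=o(\sqrt E)$, which is stronger than the Gibbs condition $F(E)=o(E)$ used in (\ref{old}). The main term is $C\sqrt{2\eps}F(E/\eps)$ in \cite{Sh1} and at least $C\eps F(E/\eps^2)$ in \cite{Sh2}; multipartite versions are given in \cite{Sh3}. We know of no earlier semicontinuity bound for the whole class and arbitrary states.

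Our aim is to remove the quasi-classical assumption and to find what this costs. We assume that $f$ is defined on all states with finite $S_m$, and we impose no symmetry or monotonicity on it. The results are as follows.
\begin{itemize}
\item A faithful continuity bound holds under the Gibbs condition alone (Theorem \ref{T1}). If $F$ grows logarithmically and $\eps\to0$, or if $F$ grows as a power and $E\to\infty$, then the main term is $(C^*+o(1))\eps F(E/\eps)$, where
\begin{equation}\label{Cstar}
C^*\doteq C+\frac{(c^+-c^-)^2}{4\max\{c^-,c^+\}}\in\Bigl[C,\frac54C\Bigr].
\end{equation}
So for $c^-=c^+$ the bound (\ref{old}) extends asymptotically to all states in these regimes.
\item For $f\ge0$, faithful semicontinuity bounds hold under both types of constraint (Theorem \ref{T2}). Up to logarithms they are of order $\eps\sqrt d$ for rank $d$ and of order $\eps^{2/(\ell+2)}$ for an $\ell$-mode oscillator.
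\item For the whole class on a bipartite system, with $m=1$ and $D>0$, the constant $C^*$ (in the power case), the factor $\sqrt d$ and the exponent $2/(\ell+2)$ are optimal (Theorem \ref{T3}).
\end{itemize}
By the last claim, Theorems 1B, 2A and 2B of \cite{Sh} do not carry over unchanged to non-commuting states. For commuting states those theorems remain preferable to ours.

\section{Preliminaries}

Let $\H=\H_{A_1\dots A_n}$ be a tensor product of separable Hilbert spaces, the first $m\ge1$ of which are infinite-dimensional. Let $\S(\H)$ be the set of states, $S$ the von Neumann entropy, and
$$
S_m(\rho)=\sum_{k=1}^mS(\rho_{A_k}),\qquad \S_m=\{\rho\in\S(\H)\,|\,S_m(\rho)<+\infty\}.
$$
The positive and negative parts of a Hermitian operator $X$ are denoted by $[X]_\pm$. Operators on subsystems are tensored with the identity when necessary. We use the functions
$$
g(x)=(x+1)\ln(x+1)-x\ln x,\qquad \tilde h(x,y)=(x+y)h\Bigl(\frac{x}{x+y}\Bigr)=xg(y/x).
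$$
The function $\tilde h$ on $\mathbb{R}_+^2$ is continuous, symmetric and nondecreasing in each variable. It is concave and homogeneous, hence superadditive.

Let $\S_0$ be either $\S_m$ or $\S(\H)$. For $c^\pm,D\ge0$ with $C=c^-+c^+>0$, let $L(c^-,c^+,D)$ be the class of functions $f:\S_0\to(-\infty,+\infty]$ satisfying (\ref{growth}) and (\ref{LAA}) with some $D^\pm\ge0$, $D^-+D^+=D$. If infinite values occur, (\ref{LAA}) is read as a two-sided estimate of $f(p\rho+(1-p)\sigma)$, and $0\cdot\infty=0$. Let $\widehat L(c^-,c^+,D)$ consist of the pointwise suprema and infima of families in $L(c^-,c^+,D)$. An inequality $f(\rho)\le f(\sigma)+\mathrm{const}$ passes to suprema and infima, so it suffices to prove our upper bounds for $L(c^-,c^+,D)$. The classes $\widehat L^m_n(C,D)$ of \cite{Sh} record only the sum $C$, and Theorem \ref{T1} holds for them with $\frac54C$ in place of $C^*$.

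For a positive trace class operator $R$ put $\tilde f(R)=(\Tr R)f(R/\Tr R)$ and $\tilde f(0)=0$. For $f\in L(c^-,c^+,D)$ let $\K_f$ be the set of those $R$ for which $\tilde f(R)$ is defined and finite. Since $\S_0$ is a face of $\S(\H)$, inequalities (\ref{LAA}) and (\ref{growth}) show that $\K_f$ is a convex cone containing $\S_m$ and that
\begin{equation}\label{her}
0\le R'\le R,\quad R\in\K_f\quad\Rightarrow\quad R'\in\K_f.
\end{equation}
On this cone (\ref{LAA}) takes the form
\begin{equation}\label{hom}
-D^-\tilde h(\Tr R,\Tr R')\le\tilde f(R+R')-\tilde f(R)-\tilde f(R')\le D^+\tilde h(\Tr R,\Tr R').
\end{equation}
If $R_0,\dots,R_d\in\K_f$ have total trace at most $y$, iteration and the chain rule for the Shannon entropy give
\begin{equation}\label{many}
-D^-y\ln(d+1)\le\tilde f\Bigl(\sum_iR_i\Bigr)-\sum_i\tilde f(R_i)\le D^+y\ln(d+1).
\end{equation}

Throughout, $H=H_{A_1}+\dots+H_{A_m}$. Each $H_{A_k}$ is a densely defined positive self-adjoint operator with lowest eigenvalue $0$ that satisfies the \emph{Gibbs condition} $\Tr e^{-\beta H_{A_k}}<+\infty$ for all $\beta>0$. The function
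$$
F(E)=\sup\{S(\omega)\,|\,\omega\in\S(\H_{A_1\dots A_m}),\ \Tr H\omega\le E\}
$$
is nonnegative, increasing, concave and unbounded, and $F(E)=o(E)$ as $E\to\infty$ \cite[Proposition 1]{EC}. Our $E$ is the quantity $mE$ of \cite{Sh}. Passing to the product of the marginals gives $S_m(\rho)\le F(\Tr H\rho)$. Let $d_H(x)$ be the number of eigenvalues of $H$ on $\H_{A_1\dots A_m}$ not exceeding $x$, counted with multiplicity. Then $\ln d_H(x)\le F(x)$.

We will use the increasing concave function
$$
\Phi(x)=F(x)+2m\ln(1+F(x)/m)+m.
$$
Clearly $\Phi\ge1$, the ratio $\Phi(x)/x$ is nonincreasing, and $\Phi(x)\sim F(x)$ as $x\to\infty$. Its role is to bound the entropy by a linear functional:
\begin{equation}\label{lin}
\tilde S_m(R)\le\Tr\Phi(H)R\qquad\text{for all positive trace class }R.
\end{equation}
To see this, put $w_j=\ln j+2\ln(1+\ln j)+1$, so that $\sum_{j\ge1}e^{-w_j}\le2/e<1$. Order the eigenvectors of $H_{A_k}$ by energy and let $W_k$ have the eigenvalue $w_j$ on the $j$-th of them. Nonnegativity of the relative entropy gives $S(\rho_{A_k})\le\Tr W_k\rho$. If the product eigenvector with indices $j_1,\dots,j_m$ has energy $x$, then $j_1\cdots j_m\le d_H(x)$. Hence $\sum_k\ln j_k\le F(x)$, and $\sum_kw_{j_k}\le\Phi(x)$ by concavity of the logarithm. So $\sum_kW_k\le\Phi(H)$, which proves (\ref{lin}).

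Finally, for $W\ge0$ and Hermitian $X$ put
$$
N_\pm(W,X)=\Tr[W^{1/2}XW^{1/2}]_\pm.
$$
In finite dimensions $N_\pm(W,X)=\max\{\pm\Tr KX\,|\,0\le K\le W\}$. So these quantities are monotone in $W$ and subadditive in $X$.

\section{The Alicki-Fannes-Winter technique for non-commuting states}

\subsection{Basic lemmas}

The method of \cite{Sh} rests on the inequality $[\rho-\sigma]_+\le\rho$ or its analogue for measures. For non-commuting states this inequality may fail. We replace it by a decomposition into pairs of vectors that loses no trace distance. Two earlier ideas lie behind this decomposition. One is Ovchinnikov's common rank-one expansion of an operator that is of trace class in both spaces of a Hilbert couple \cite{Ov}. The other is the description of maximal lower bounds of two matrices by an indefinite orthogonal group (see Stott \cite{St}, who refines work of Kadison and Ando).

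\begin{lemma}\label{L1}
Let $\rho,\sigma\ge0$ act on a finite-dimensional space. There are finitely many pairs of vectors $u_j,v_j$ with $\langle u_j|v_j\rangle\ge0$ such that $\rho=\sum_j\pr{u_j}$, $\sigma=\sum_j\pr{v_j}$ and, for $X_j=\pr{u_j}-\pr{v_j}$,
\begin{equation}\label{coup}
\sum_j\Tr[X_j]_\pm=\Tr[\rho-\sigma]_\pm,\qquad \sum_j\|u_j+v_j\|\,\|u_j-v_j\|=\|\rho-\sigma\|_1.
\end{equation}
\end{lemma}

\begin{proof}
Take $\omega$ of maximal trace subject to $0\le\omega\le\rho$ and $\omega\le\sigma$. Its spectral decomposition supplies pairs with $u_j=v_j$. The ranges of $\rho-\omega$ and $\sigma-\omega$ contain no common vector $z\ne0$, for otherwise a small multiple of $\pr z$ could be added to $\omega$. So we may assume that the ranges of $\rho$ and $\sigma$ intersect trivially.

Write $\rho=aa^*$ and $\sigma=bb^*$ with injective maps $a$ and $b$ defined on $\mathbb{C}^p$ and $\mathbb{C}^q$. Then $T=(a\;\;b)$ is injective and $X\doteq\rho-\sigma=TJT^*$, where $J=I_p\oplus(-I_q)$. So $X$ has $p$ positive and $q$ negative eigenvalues. Hence also $X=T_0JT_0^*$, where $T_0=(a_0\;\;b_0)$ is injective, $a_0a_0^*=[X]_+$ and $b_0b_0^*=[X]_-$. Both $T$ and $T_0$ have the same range as $X$. Thus $T=T_0V$ with $VJV^*=J$, that is, $JVJ=(V^*)^{-1}$.

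Write $V=e^ZU$ with $Z$ Hermitian and $U$ unitary. Uniqueness of the polar decomposition gives $JZJ=-Z$ and $JUJ=U$. So $U$ is block diagonal and $Z$ is block off-diagonal. We may multiply $T$ and $T_0$ on the right by block diagonal unitaries. By the singular value decomposition we may therefore assume that $U=I$ and that the off-diagonal block of $Z$ is diagonal with entries $\theta_j\ge0$. For $j\le\min\{p,q\}$ the columns $u_j,v_j,u_j^0,v_j^0$ of $a,b,a_0,b_0$ then satisfy
$$
u_j=u_j^0\cosh\theta_j+v_j^0\sinh\theta_j,\qquad v_j=u_j^0\sinh\theta_j+v_j^0\cosh\theta_j.
$$
The remaining columns of $T$ and $T_0$ coincide, and we pair them with zero vectors. In all cases $X_j=\pr{u_j^0}-\pr{v_j^0}$, so $\sum_j\Tr[X_j]_\pm\le\Tr[X]_\pm$. The reverse inequalities hold by subadditivity.

Change the phases of the $v_j$ so that $\langle u_j|v_j\rangle\ge0$. Then
$$
\|X_j\|_1^2=(\|u_j\|^2+\|v_j\|^2)^2-4\langle u_j|v_j\rangle^2=\|u_j+v_j\|^2\|u_j-v_j\|^2,
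$$
which gives the second equality in (\ref{coup}).
\end{proof}

The next lemma is the origin of the constant (\ref{Cstar}). For commuting $G,\rho,\sigma$ it holds with $C$ in place of $C^*$ by H\"older's inequality.

\begin{lemma}\label{L2}
Let $G>0$ and $\rho,\sigma\ge0$ act on a space of finite dimension at least $2$, and let $X=\rho-\sigma$. If $\Tr[X]_\pm$, $\Tr G\rho$ and $\Tr G\sigma$ are at most $\eps$, then
$$
c^+N_+(G^t,X)+c^-N_-(G^t,X)\le C^*\eps\qquad\text{for all }t\in[0,1].
$$
\end{lemma}

\begin{proof}
By symmetry assume $c^+\ge c^-$. Put $b=C/(2c^+)\in[\frac12,1]$, so that $c^-=(2b-1)c^+$ and $C^*=(1+b^2)c^+$.

\emph{Step 1: two dimensions.} Let $Y=(y_{ik})\ne0$ be a Hermitian $2\times2$ matrix with $\det Y\le0$, and let $\Gamma=\diag(x_1,x_2)>0$. Denote the eigenvalues of $Y_s=\Gamma^{s/2}Y\Gamma^{s/2}$ by $p_s\ge0$ and $-q_s\le0$. Put $\bar p=(1-t)p_0+tp_1$ and $\bar q=(1-t)q_0+tq_1$. We claim that
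\begin{equation}\label{two}
p_t+(2b-1)q_t\le\bar p+b^2\bar q.
\end{equation}

Suppose first that $y_{11}y_{22}\ge0$. Then $\Tr Y_s$ does not change sign. The functions $|\Tr Y_s|$ and $\sqrt{p_sq_s}=\sqrt{|\det Y|}\,(x_1x_2)^{s/2}$ are convex in $s$, and hence so is
$$
\max\{p_s,q_s\}=\tfrac12|\Tr Y_s|+\sqrt{\tfrac14|\Tr Y_s|^2+p_sq_s}.
$$
Convexity and the Cauchy-Schwarz inequality give $p_tq_t\le\bar p\bar q$. If $\Tr Y_s\ge0$ for all $s$, then $q_t\le p_t\le\bar p$, and we put $\theta=\bar p/p_t$. Otherwise $p_t\le q_t\le\bar q$, and we put $\theta=q_t/\bar q$. In both cases $\bar p\ge\theta p_t$, $\bar q\ge q_t/\theta$ and $(\theta-1)(p_t-q_t)\ge0$. Since $b^2/\theta\ge2b-\theta$,
$$
\bar p+b^2\bar q\ge\theta p_t+(2b-\theta)q_t=p_t+(2b-1)q_t+(\theta-1)(p_t-q_t),
$$
and (\ref{two}) follows.

Suppose now that $y_{11}y_{22}<0$. By relabelling and changing a phase we may assume $y_{11}>0>y_{22}$ and $y_{12}\ge0$. The negative eigenvalue of $Y_t$ has an eigenvector $e=(-\sin\phi,\cos\phi)$ with $\phi\in[0,\pi/4]$. The matrix $K=(k_{il})=I-2b\pr e$ satisfies
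$$
\Tr KY_t=p_t+(2b-1)q_t,\quad k_{11}\ge0,\quad 0\le k_{12}\le b,\quad k_{12}^2=(1-k_{11})(1-k_{22}).
$$
If $k_{22}\le0$, put $K'=K$; its eigenvalues are $1$ and $1-2b\ge-b^2$. If $k_{22}>0$, then $k_{11}\le1-k_{12}^2$, and we put
$$
K'=\begin{pmatrix}1-k_{12}^2&k_{12}\\k_{12}&0\end{pmatrix},
$$
with eigenvalues $1$ and $-k_{12}^2$. In both cases $-b^2I\le K'\le I$ and $\Tr KY_t\le\Tr K'Y_t$. The function $s\mapsto\Tr K'Y_s$ is a sum of exponentials with nonnegative coefficients, so it is convex. It is bounded above by $p_s+b^2q_s$. This proves (\ref{two}).

\emph{Step 2: summation.} Take the pairs from Lemma \ref{L1}. For fixed $j$ with $X_j\neq0$ let $V$ be an isometry from $\mathbb{C}^2$ whose range contains $u_j$ and $v_j$. Apply Step 1 to $Y=V^*X_jV$ and $\Gamma=V^*GV$, in an eigenbasis of $\Gamma$. Since $x^t$ is operator concave, Jensen's operator inequality \cite{HP} gives $V^*G^tV\le\Gamma^t$. By the variational formula for $N_\pm$ we get $N_+(G^t,X_j)\le p_t$ and $N_-(G^t,X_j)\le q_t$. Moreover,
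$$
p_0=\Tr[X_j]_+,\quad q_0=\Tr[X_j]_-,\quad p_1\le\langle u_j|G|u_j\rangle,\quad q_1\le\langle v_j|G|v_j\rangle.
$$
Summing (\ref{two}) over $j$ and using (\ref{coup}) and subadditivity, we obtain
$$
N_+(G^t,X)+(2b-1)N_-(G^t,X)\le(1+b^2)\eps.
$$
It remains to multiply by $c^+$.
\end{proof}

Part A of the following lemma is the usual AFW step \cite{AF,W} in homogeneous form. Part B lets us use it without knowing that $[X]_\pm$ lie in $\K_f$.

\begin{lemma}\label{L3}
Let $f\in L(c^-,c^+,D)$ and $X=R-R'$ with $R,R'\in\K_f$.

\noindent{\rm A)} If also $X=U-V$ with $U,V\in\K_f$, and if $\Tr R,\Tr R'\le x$ and $\Tr U,\Tr V\le y$, then
$$
\tilde f(R)-\tilde f(R')\le\tilde f(U)-\tilde f(V)+D\tilde h(x,y).
$$
{\rm B)} For every $\delta>0$ there are $U,V\in\K_f$ such that $X=U-V$, $\Tr U\le\Tr[X]_++\delta$ and $\Tr V\le\Tr[X]_-+\delta$.
\end{lemma}

\begin{proof}
A) Apply (\ref{hom}) to the two sides of $R+V=U+R'$.

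B) Let $\Pi$ be a tensor product of finite rank projectors on $\H_{A_1},\dots,\H_{A_m}$ and let $\Pi^\perp=I-\Pi$. Positive trace class operators supported in the range of $\Pi$ lie in $\K_f$. So does $\Pi^\perp R\Pi^\perp\le2R+2\Pi R\Pi$, by (\ref{her}). For $k>0$, expanding $(k\Pi\pm\Pi^\perp)R(k\Pi\pm\Pi^\perp)\ge0$ gives
$$
\pm(R-\Pi R\Pi)\le R_*\doteq k\Pi R\Pi+(1+1/k)\Pi^\perp R\Pi^\perp\in\K_f.
$$
Define $R'_*$ in the same way. Choosing first $k$ small and then $\Pi$ large, we get $\Tr(R_*+R'_*)\le\delta$. The operator $U=[\Pi X\Pi]_++R_*+R'_*\in\K_f$ satisfies $U\ge X$ and $\Tr U\le\Tr[X]_++\delta$. The positive operator $V=U-X\le U+R'$ lies in $\K_f$ and has the required trace.
\end{proof}

The last lemma uses the fact that, by (\ref{growth}), $f$ vanishes on states whose first $m$ marginals are pure. Put
\begin{equation}\label{Delta}
\Delta(d,\eps)=2y\ln(4d)+2g(y),\qquad\text{where }\ y=8\eps\sqrt d.
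\end{equation}

\begin{lemma}\label{L4}
Let $e_1,\dots,e_d$ be orthonormal product vectors in $\H_{A_1\dots A_m}$. Put $P_i=\pr{e_i}\otimes I$ and $P_0=I-\sum_{i=1}^dP_i$. If $f\in L(0,C,D)$, $\rho\in\S_m$, $\sigma\in\S_0$ and $\frac12\|\rho-\sigma\|_1\le\eps$, then
$$
f(\rho)-f(\sigma)\le2\tilde f(P_0\rho P_0)+D\Delta(d,\eps).
$$
\end{lemma}

\begin{proof}
We may assume $f(\sigma)<+\infty$ and $\eps>0$. Put $k_0=1/2$, $k_i=1/(2d)$ for $i\ge1$, and $B_i=k_i^{-1}P_i\rho P_i$. We first construct Hermitian trace class operators $Y_0,\dots,Y_d$ such that
\begin{equation}\label{split}
\sum_iY_i=\sigma-\rho,\qquad R_i\doteq Y_i+B_i\ge0,\qquad\sum_i\|Y_i\|_1\le2\eps(2\sqrt{d+1}+1).
\end{equation}
Suppose first that $\rho$ and $\sigma$ are positive operators of finite rank with $\|\rho-\sigma\|_1\le2\eps$. Take the pairs from Lemma \ref{L1} and put $\chi_j=v_j-u_j$ and
$$
Y_i=\sum_j\bigl(|P_iu_j\rangle\langle\chi_j|+|\chi_j\rangle\langle P_iu_j|+k_i\pr{\chi_j}\bigr).
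$$
Then $\sum_iY_i=\sigma-\rho$ and $R_i=k_i^{-1}\sum_j\pr{P_iu_j+k_i\chi_j}\ge0$. We have $\sum_i\|P_iu_j\|\le\sqrt{d+1}\,\|u_j\|$. Both $\|u_j\|$ and $\|\chi_j\|$ are at most $\|u_j+v_j\|$, since $\langle u_j|v_j\rangle\ge0$. So (\ref{coup}) gives the norm estimate in (\ref{split}). In general, compress $\rho$ and $\sigma$ by finite rank projectors increasing to $I$ and pass to a subsequence along which all the $Y_i$ converge weak$^*$, the trace class being the dual of the compact operators. The three relations in (\ref{split}) are preserved in the limit.

For $i\ge1$ we have $B_i\in\K_f$ and $\tilde f(B_i)=0$. The inequalities $B_0\le4\rho+4(I-P_0)\rho(I-P_0)$ and $R_i\le\sigma+\sum_lB_l$ show that $B_0$ and all the $R_i$ lie in $\K_f$. The numbers $r_i=\Tr B_i+\Tr R_i$ satisfy $\sum_ir_i=2\sum_i\Tr B_i\le4d$.

Since $2\eps(2\sqrt{d+1}+1)<y$, we can choose $y_i>\|Y_i\|_1$ with $\sum_iy_i=y$. By Lemma \ref{L3}B, $Y_i=U_i-V_i$ with $U_i,V_i\in\K_f$ of trace at most $y_i$. Lemma \ref{L3}A applied to $V_i-U_i=B_i-R_i$, together with $f\ge0$, gives
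$$
\tilde f(V_i)-\tilde f(U_i)\le\tilde f(B_i)+D\tilde h(y_i,r_i).
$$
Now apply Lemma \ref{L3}A to $\rho-\sigma=\sum_iV_i-\sum_iU_i$. By (\ref{many}) and superadditivity of $\tilde h$,
$$
f(\rho)-f(\sigma)\le\tilde f(B_0)+D\bigl(g(y)+y\ln(d+1)+\tilde h(y,4d)\bigr).
$$
Finally, $xg'(x)\le1$ implies $\tilde h(y,4d)=yg(4d/y)\le yg(1/y)+y\ln(4d)$, and $yg(1/y)=g(y)$.
\end{proof}

\subsection{General results}

Two quantities will take the place of $F(E/\eps)$. For $E>0$ and $\eps\in(0,1]$ put
\begin{align*}
\widehat\Phi=\widehat\Phi(E,\eps)&=\inf_{\lambda>0,\;t\in[0,1]}\ \sup_{x\ge\lambda}\ \Phi(x)\Bigl(\frac{E+\lambda}{\eps x}\Bigr)^t,\\
\Phi^\sharp=\Phi^\sharp(E,\eps)&=\max_{1\le r\le1/\eps}\sqrt{\Phi\Bigl(\frac{E}{\eps r}\Bigr)\Phi\Bigl(\frac{Er}{\eps}\Bigr)}.
\end{align*}
The following theorem is a version of Theorem 2A in \cite{Sh} for arbitrary states.

\begin{theorem}\label{T1}
Let $f\in\widehat L(c^-,c^+,D)$. Let $\rho$ and $\sigma$ be any states such that $\Tr H\rho,\Tr H\sigma\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps\le1$.

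\noindent{\rm A)} With $C^*$ defined in (\ref{Cstar}),
\begin{equation}\label{mainA}
|f(\rho)-f(\sigma)|\le C^*\eps\widehat\Phi+D\bigl(g(\eps)+\eps g(\widehat\Phi)\bigr).
\end{equation}
Moreover, $\widehat\Phi(E,\eps)\sim F(E/\eps)$ in each of the following cases:
\begin{itemize}
\item $F(x)\sim a\ln^\gamma x$ with $a,\gamma>0$, and $E/\eps\to\infty$ with $E$ bounded away from zero;
\item $F(x)\sim ax^\gamma$ with $a>0$ and $\gamma\in(0,1)$, and $E\to\infty$ (uniformly in $\eps$).
\end{itemize}
{\rm B)} The inequality
\begin{equation}\label{mainB}
|f(\rho)-f(\sigma)|\le6C\eps\Phi^\sharp+D\bigl(g(\eps)+\eps g(3\Phi^\sharp)\bigr)
\end{equation}
holds, and it is faithful for every $H$ satisfying the Gibbs condition.
\end{theorem}

\begin{remark}
Since $g(x)\le1+\ln(1+x)$, the term $\eps g(\widehat\Phi)$ is of lower order than $\eps\widehat\Phi$. So in the two cases of part A the right hand side of (\ref{mainA}) equals $(C^*+o(1))\eps F(E/\eps)+Dg(\eps)$.
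\end{remark}

\begin{proof}
Put $X=\rho-\sigma$ and $W=\Phi(H+\lambda)\ge I$, where $\lambda>0$. By concavity $\Tr W\rho$ and $\Tr W\sigma$ are finite. So $X_W=W^{1/2}\rho W^{1/2}-W^{1/2}\sigma W^{1/2}$ is a well defined trace class operator. Put
$$
N_\pm=\Tr[X_W]_\pm,\qquad R_\pm=W^{-1/2}[X_W]_\pm W^{-1/2}.
$$
Then $X=R_+-R_-$ and $\Tr R_+=\Tr R_-\le\frac12(N_++N_-)$. By (\ref{lin}) we have $\tilde S_m(R_\pm)\le\Tr WR_\pm=N_\pm$. Take the decomposition $X=U-V$ from Lemma \ref{L3}B. Use Lemma \ref{L3}A to pass from $(\rho,\sigma)$ to $(U,V)$ and then to $(R_+,R_-)$, and let $\delta\to0$. By (\ref{growth}) this gives
\begin{equation}\label{master}
f(\rho)-f(\sigma)\le c^+N_++c^-N_-+Dg(\eps)+D\tilde h\bigl(\eps,\tfrac12(N_++N_-)\bigr).
\end{equation}
The hypotheses are symmetric in $\rho$ and $\sigma$, so it remains to estimate $N_\pm$.

Let $\Pi$ run over finite rank projectors that increase to $I$ and are spanned by eigenvectors of $H\otimes I$. Compression by $\Pi$ does not increase $\Tr[X]_\pm$, nor the traces and energies of $\rho$ and $\sigma$. Also $\Pi X_W\Pi\to X_W$ in trace norm. So we may estimate $N_\pm$ for subnormalized $\rho$ and $\sigma$ on a finite-dimensional space.

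A) Let $M$ be the supremum in the definition of $\widehat\Phi$ for given $\lambda$ and $t$, and put $G=\eps(H+\lambda)/(E+\lambda)$. Then $W\le MG^t$ and $\Tr G\rho,\Tr G\sigma\le\eps$. Lemma \ref{L2}, used with the given $c^\pm$ and with $c^\pm=1$, gives
$$
c^+N_++c^-N_-\le C^*\eps M,\qquad N_++N_-\le2\eps M.
$$
Inserting this into (\ref{master}) and optimizing over $\lambda$ and $t$ proves (\ref{mainA}).

The choice $x=(E+\lambda)/\eps$ shows that $\widehat\Phi\ge F(E/\eps)$. In the logarithmic case take $\lambda=E$ and $t=\gamma/\ln z$, where $z=2E/\eps$. The inequality $u\le e^{u-1}$ gives $(z/x)^t\ln^\gamma x\le\ln^\gamma z$ for $x>1$. Since $z^t=e^\gamma$, any fixed bounded range of $x\ge E$ contributes $O(1)$ to the supremum. Hence $\widehat\Phi\le(a+o(1))\ln^\gamma z$. In the power case take $\lambda=\sqrt E$ and $t=\gamma$, and note that $\sup_{x\ge\lambda}x^{-\gamma}\Phi(x)\to a$.

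B) Take $\lambda=E$. We claim that
\begin{equation}\label{geo}
\sqrt{\Phi(x)\Phi(y)}\le\Phi^\sharp\max\{1,\eps\sqrt{xy}/E\}\qquad\text{for all }x,y\ge E.
\end{equation}
On the curve $xy=(E/\eps)^2$ this is the definition of $\Phi^\sharp$. Below the curve it follows from monotonicity of $\Phi$. From above we can reach the curve by decreasing $x$ and $y$ within $[E,\infty)$, and we use that $\Phi(x)/x$ is nonincreasing.

Take the pairs from Lemma \ref{L1}, omitting those with $X_j=0$. Put $\xi_j=u_j+v_j$ and $\eta_j=u_j-v_j$, so that $2X_j=|\xi_j\rangle\langle\eta_j|+|\eta_j\rangle\langle\xi_j|$. Let $x_j$ and $y_j$ be the expectations of $H+E$ in the normalized vectors $\xi_j$ and $\eta_j$. Jensen's inequality and (\ref{geo}) give
$$
N_++N_-\le\sum_j\|W^{1/2}\xi_j\|\,\|W^{1/2}\eta_j\|\le\Phi^\sharp\sum_j\|\xi_j\|\,\|\eta_j\|\bigl(1+\eps\sqrt{x_jy_j}/E\bigr).
$$
Here $\sum_j\|\xi_j\|\,\|\eta_j\|\le2\eps$ by (\ref{coup}), and the parallelogram law gives
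$$
\sum_j\|\xi_j\|\,\|\eta_j\|\sqrt{x_jy_j}\le\frac12\sum_j\bigl(x_j\|\xi_j\|^2+y_j\|\eta_j\|^2\bigr)=\Tr(H+E)(\rho+\sigma)\le4E.
$$
So $N_++N_-\le6\eps\Phi^\sharp$, and (\ref{master}) implies (\ref{mainB}).

Since $\Phi(x)/x$ is nonincreasing, $\eps\Phi^\sharp\le\sqrt{\Phi(E)\,\eps\Phi(E/\eps)}$. This tends to zero with $\eps$ because $\Phi(x)=o(x)$. Hence so does $\eps g(3\Phi^\sharp)=\tilde h(\eps,3\eps\Phi^\sharp)$.
\end{proof}

The following theorem is a version of Theorems 1B and 2B in \cite{Sh} for arbitrary states.

\begin{theorem}\label{T2}
Let $f\in\widehat L(0,C,D)$. Let $\rho,\sigma\in\S_0$ be any states with $\frac12\|\rho-\sigma\|_1\le\eps$, and let $\Delta$ be the function defined in (\ref{Delta}).

\noindent{\rm A)} If $d=\prod_{k=1}^m\rank\rho_{A_k}$ is finite, then
$$
f(\rho)-f(\sigma)\le D\Delta(d,\eps).
$$
{\rm B)} If $\Tr H\rho\le E$, then
\begin{equation}\label{semi}
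f(\rho)-f(\sigma)\le\inf_{x>0}\Bigl\{2CE\,\frac{F(x)}{x}+D\Delta(d_H(x),\eps)\Bigr\}.
\end{equation}
Both bounds are faithful. If $d_H(x)=O(x^\ell)$ as $x\to\infty$, then for fixed $E$ the right hand side of (\ref{semi}) is $O(\eps^{2/(\ell+2)}\ln(1/\eps))$ as $\eps\to0$.
\end{theorem}

\begin{proof}
A) Apply Lemma \ref{L4} to a product basis of $\bigotimes_{k\le m}\operatorname{supp}\rho_{A_k}$. Then $P_0\rho P_0=0$.

B) Apply Lemma \ref{L4} to the product eigenvectors of $H$ with eigenvalues at most $x$. Then $q=\Tr P_0\rho\le E/x$ and $\Tr HP_0\rho P_0\le E$. If $q=0$, the term $\tilde f(P_0\rho P_0)$ vanishes. Otherwise, since $F(x)/x$ is nonincreasing,
$$
\tilde f(P_0\rho P_0)\le CqF(E/q)\le CEF(x)/x.
$$
Faithfulness follows by letting first $\eps\to0$ and then $x\to\infty$.

If $d_H(x)=O(x^\ell)$, then $\Tr(H+1)^{-\ell-1}<+\infty$ on $\H_{A_1\dots A_m}$. Nonnegativity of the relative entropy and Jensen's inequality then give $F(x)\le(\ell+1)\ln(x+1)+O(1)$. The last claim follows by taking $x=\eps^{-2/(\ell+2)}$.
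\end{proof}

Every state of finite entropy has finite energy for some operator satisfying the Gibbs condition \cite[Proposition 4]{EC}. This operator can be extended and shifted so that it is densely defined and has lowest eigenvalue $0$. So Theorems \ref{T1}B and \ref{T2}B give the following result.

\begin{corollary}
Under the Gibbs condition the class $\widehat L(c^-,c^+,D)$ is uniformly equicontinuous on each set $\{\rho\,|\,\Tr H\rho\le E\}$. Every function in $\widehat L(0,C,D)$ is lower semicontinuous at every state in $\S_m$.
\end{corollary}

\subsection{Accuracy of the bounds}

In this subsection $m=1$, $n=2$ and $D>0$, and both systems $A=A_1$ and $B=A_2$ are infinite-dimensional. Let $E_1\le E_2\le\dots$ be the eigenvalues of $H$ and $\tau_1,\tau_2,\dots$ its eigenvectors. Let $\Omega(E,\eps)$ be the supremum of $|f(\rho)-f(\sigma)|$ over all $f\in L(c^-,c^+,D)$ and all states allowed in Theorem \ref{T1}.

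\begin{theorem}\label{T3}
{\rm A)} If $E_k=(\ln k)^{1/\gamma}$ with $\gamma\in(0,1)$, then $F(x)\sim x^\gamma$ and
$$
\lim_{\eps\to0}\liminf_{E\to\infty}\frac{\Omega(E,\eps)}{\eps F(E/\eps)}=\lim_{\eps\to0}\limsup_{E\to\infty}\frac{\Omega(E,\eps)}{\eps F(E/\eps)}=C^*.
$$
{\rm B)} If $\ln d_H(x)\sim F(x)$, then for each $\eps\in(0,1]$
$$
C\le\liminf_{E\to\infty}\frac{\Omega(E,\eps)}{\eps\Phi^\sharp(E,\eps)}\le\limsup_{E\to\infty}\frac{\Omega(E,\eps)}{\eps\Phi^\sharp(E,\eps)}\le6C.
$$
There is such an $H$ with $\limsup_{E\to\infty}\Omega(E,\eps)/(\eps F(E/\eps))\ge C/(2\sqrt\eps)$ for all $\eps\in(0,1]$. So no constant multiple of (\ref{old}) holds for all states and all Hamiltonians.

\noindent{\rm C)} There is $\alpha=\alpha(C,D)>0$ with the following property. For all large $d$ and all $\eps\le d^{-1/2}\ln d$ there are $f\in L(0,C,D)$ and states $\rho,\sigma$ such that
$$
\rank\rho_A=d,\qquad\tfrac12\|\rho-\sigma\|_1=\eps,\qquad f(\rho)-f(\sigma)\ge\alpha\eps\sqrt d.
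$$
{\rm D)} Let $E>0$ and $d_H(x)\asymp x^\ell$ with $\ell>0$. There is $\alpha'>0$ such that, for all small $\eps$, some $f$, $\rho$ and $\sigma$ allowed in Theorem \ref{T2}B satisfy $f(\rho)-f(\sigma)\ge\alpha'\eps^{2/(\ell+2)}$.
\end{theorem}

All four claims use one family of functions. Given finitely many integers $d_j\ge3$, choose an orthonormal system $\{\beta_{ji}\}$ in $\H_B$ and put
$$
\psi_j=\frac1{\sqrt{d_j}}\sum_{i=1}^{d_j}\tau_i\otimes\beta_{ji},\qquad\Lambda=\sum_j(\ln d_j)\pr{\psi_j},\qquad\mu=\sqrt{\frac{\ln d\,\ln d'}{d}},
$$
where $d=\min_jd_j$ and $d'=\max_jd_j$.

\begin{lemma}\label{L5}
There are numbers $\kappa_d\in(0,1)$ tending to $1$ as $d\to\infty$ with the following property. If $\mu\le D/(20C)$, then for any states with $\frac12\|\rho-\sigma\|_1\le\eps$ there is $f\in L(c^-,c^+,D)$ such that
$$
f(\rho)-f(\sigma)\ge\kappa_d\bigl(c^+N_+(\Lambda,\rho-\sigma)+c^-N_-(\Lambda,\rho-\sigma)\bigr)-D\eps.
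$$
\end{lemma}

\begin{proof}
Put $\theta=1-1/\sqrt{\ln d}$ and $\kappa_d=\theta/(1+d^{\theta-1})$. We first show that every state $\omega$ satisfies
\begin{equation}\label{wit}
\theta\Tr\Lambda\omega\le S(\omega_A)+d^{\theta-1}.
\end{equation}
By concavity we may assume that $\omega$ is pure. As in \cite{VP}, let $\pi$ be the separable state obtained by dephasing $\omega$ in its Schmidt basis. The relative entropy of $\omega$ with respect to $\pi$ equals $S(\omega_A)$. Monotonicity under the measurement of $\Lambda$ and the classical Gibbs variational inequality give $\theta\Tr\Lambda\omega\le S(\omega_A)+\ln\Tr\pi e^{\theta\Lambda}$. For unit vectors $\xi,\eta$ we have $|\langle\psi_j|\xi\otimes\eta\rangle|^2\le d_j^{-1}\sum_i|\langle\beta_{ji}|\eta\rangle|^2$. Hence $\Tr\pi e^{\theta\Lambda}\le1+d^{\theta-1}$, which proves (\ref{wit}).

Let $\Pi_\pm$ be the support projectors of $[\Lambda^{1/2}(\rho-\sigma)\Lambda^{1/2}]_\pm$ and put $K=\Lambda^{1/2}(c^+\Pi_+-c^-\Pi_-)\Lambda^{1/2}$. Then $-c^-\Lambda\le K\le c^+\Lambda$, and $\Tr K(\rho-\sigma)$ equals $c^+N_+(\Lambda,\rho-\sigma)+c^-N_-(\Lambda,\rho-\sigma)$. Define
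$$
f(\omega)=\kappa_d\Tr K\omega',\qquad\omega'=(I-\omega_A)\,\omega\,(I-\omega_A).
$$
We have $\omega'_A=\omega_A(I-\omega_A)^2\le\omega_A$. As $\tilde S$ is nonnegative and superadditive, $\tilde S(\omega'_A)\le S(\omega_A)$. Also $\Tr\omega'\le\Tr\omega_A(I-\omega_A)\le S(\omega_A)$. The homogeneous form of (\ref{wit}) now gives $\kappa_d\Tr\Lambda\omega'\le S(\omega_A)$, so $f$ satisfies (\ref{growth}).

For a Hermitian trace class operator $Z$ on $\H_A$, the vectors $Z\psi_j$ are mutually orthogonal and have norms at most $\|Z\|_1/\sqrt{d_j}$. Since $x^{-1}\ln x$ decreases for $x\ge3$, we get $\|Z\Lambda^{1/2}\|\le\|Z\|_1\sqrt{d^{-1}\ln d}$. Hence $\|ZK\|=\|KZ\|\le C\mu\|Z\|_1$. It follows that
$$
Q(\omega)\doteq f(\omega)-\kappa_d\Tr K\omega=\kappa_d\Tr K(\omega_A\omega\,\omega_A-\omega_A\omega-\omega\,\omega_A)
$$
comes from one trilinear and two bilinear forms, each of norm at most $C\mu$ with respect to the trace norm. Consider a segment of states of trace norm length $\delta\le2$, parametrized by $[0,1]$. Along it, $|Q'|\le7C\mu\delta$ and $|Q''|\le10C\mu\delta^2\le2D$. So the middle expression in (\ref{LAA}) has modulus at most $Dp(1-p)\le\frac12Dh(p)$, and $f\in L(c^-,c^+,D)$. Finally, $|Q(\rho)-Q(\sigma)|\le14C\mu\eps\le D\eps$.
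\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We begin with two constructions. First, let $\varphi$ be a concave increasing bijection of $\mathbb{R}_+$ with $\varphi(x)=o(x)$, and let $E_k=\varphi^{-1}(\ln k)$. Then the Gibbs condition holds and $d_H(x)=\lfloor e^{\varphi(x)}\rfloor$. For each $s>1$, nonnegativity of the relative entropy and Jensen's inequality give $F(x)\le s\varphi(x)+\ln\sum_kk^{-s}$. Hence
\begin{equation}\label{phi}
F(x)\sim\ln d_H(x)\sim\varphi(x).
\end{equation}

Second, let $z=E/\eps$, $1\le r\le1/\eps$, $b\in[\frac12,1]$ and $a=1-b^2$. Take $d_1=d_H(z/r)$, $d_2=d_H(zr)$ and $d_3=d_H(z)$. In the basis $\psi_1,\psi_2,\psi_3$ put
$$
G=\diag(1/r,r,1),\qquad X_r=\begin{pmatrix}-a&b&0\\b&-a/r&0\\0&0&a+a/r\end{pmatrix},\qquad X=\frac{2\eps X_r}{\|X_r\|_1}.
$$
The compression of $H$ to the span of the $\psi_j$ is diagonal and does not exceed $zG$. The matrix $G^{1/2}XG^{1/2}$ is obtained from the traceless matrix $X$ by exchanging the first two coordinates. So the operators $T_\pm=G^{-1/2}[G^{1/2}XG^{1/2}]_\pm G^{-1/2}$ satisfy
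$$
T_+-T_-=X,\qquad\Tr GT_\pm=\eps,\qquad\Tr T_+=\Tr T_-\le r\eps\le1.
$$
Adding to both the same multiple of a zero energy state, we obtain states $\rho$ and $\sigma$ of energy at most $E$ with $\rho-\sigma=X$. As $r\to\infty$, the eigenvalues of $X_r$ tend to $b^2$, $-1$ and $a$, so $\|X_r\|_1\to2$.

A) Relation (\ref{phi}) holds with $\varphi(x)=x^\gamma$, and the upper estimate follows from Theorem \ref{T1}A. For the lower one assume $c^+\ge c^-$; otherwise exchange $\rho$ and $\sigma$. Take $b=C/(2c^+)$ and $r=1/\eps$. As $E\to\infty$, we have $d\to\infty$, $\mu\to0$ and $\Lambda/F(z)\to G^\gamma$. By Lemma \ref{L5},
$$
\liminf_{E\to\infty}\frac{\Omega(E,\eps)}{\eps F(z)}\ge\frac{2}{\|X_r\|_1}\bigl(c^+N_+(G^\gamma,X_r)+c^-N_-(G^\gamma,X_r)\bigr).
$$
As $r\to\infty$, the first two diagonal entries $-ar^{-\gamma}$ and $-ar^{\gamma-1}$ of $G^{\gamma/2}X_rG^{\gamma/2}$ tend to zero, so its eigenvalues tend to $b$, $-b$ and $a$. The right hand side therefore tends to $c^+(a+b)+c^-b=c^+(1+b^2)=C^*$.

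B) The upper estimate follows from Theorem \ref{T1}B. For the lower one take $b=1$ and the $r$ that attains the maximum defining $\Phi^\sharp$. As $E\to\infty$,
$$
N_\pm(\Lambda,X)=\eps\sqrt{\ln d_1\ln d_2}\sim\eps\Phi^\sharp.
$$
Since $\ln d_2\le F(zr)\le\eps^{-2}F(z/r)\sim\eps^{-2}\ln d_1$, we have $\mu\to0$, and Lemma \ref{L5} applies.

For the last claim use (\ref{phi}) with $\varphi(x)=\sum_{i\ge1}\min\{i!,x/i!\}$. Put $z_j=j!(j+1)!$. For fixed $u>0$ and $j\to\infty$, the terms of $\varphi(uz_j)$ with $i\le j$ sum to $(1+o(1))j!$, and the others sum to $(u+o(1))j!$. Taking $E=\eps z_j$ and $r=1/\eps$ in the definition of $\Phi^\sharp$, we obtain
$$
\liminf_{j\to\infty}\frac{\Phi^\sharp(\eps z_j,\eps)}{F(z_j)}\ge\frac12\sqrt{(1+\eps)(1+1/\eps)}\ge\frac1{2\sqrt\eps}.
$$

C) Put $\mu_0=\min\{1,D/(20C)\}$, $d_1=d$ and $d_2=\lfloor\exp(\mu_0^2d/\ln d)\rfloor$. For large $d$ we have $d_2\ge d$ and $\mu\le\mu_0$, and $\mu\to\mu_0$. Let $\rho$ and $\sigma$ be the pure states with vectors $\psi_1$ and $\sqrt{1-\eps^2}\,\psi_1-\eps\psi_2$. Testing with the vector $(\psi_1+\psi_2)/\sqrt2$ gives
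\begin{equation}\label{test}
N_+(\Lambda,\rho-\sigma)\ge\eps\sqrt{1-\eps^2}\,\mu\sqrt d-\frac{\eps^2\mu^2d}{2\ln d}\ge\eps\mu\sqrt d\,\Bigl(\sqrt{1-\eps^2}-\frac12\Bigr).
\end{equation}
Lemma \ref{L5} with $c^-=0$ proves the claim with $\alpha=C\mu_0/3$.

D) Put $x=\eps^{-2/(\ell+2)}$, $d=d_H(x)$ and $p=E/x$. For small $\eps$ we have $p\le1$ and $\eps/p=x^{-\ell/2}/E\le d^{-1/2}\ln d$. Take the states of part C at distance $\eps/p$, and mix each of them, with weight $p$, into the same zero energy state. The new states are at distance $\eps$, and the first has energy at most $px=E$. Mixing multiplies the difference of the states by $p$. So (\ref{test}) and Lemma \ref{L5} give a function with $f(\rho)-f(\sigma)\ge\alpha\eps\sqrt d\asymp\eps^{2/(\ell+2)}$.
\end{proof}

\begin{remark}
For non-commuting states (\ref{old}) can fail even for the one-mode oscillator, $E_k=k-1$. Fix $E$ and take $c^-=0$, $b=\frac12$ and $r=\eps^{-1/2}$ in the second construction. As $\eps\to0$, we have $\mu\to0$ and $\Lambda/\ln(1/\eps)\to\diag(\frac12,\frac32,1)$. Lemma \ref{L5} gives
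$$
\liminf_{\eps\to0}\frac{\Omega(E,\eps)}{\eps\ln(1/\eps)}\ge\frac{9+\sqrt{57}}{16}\,C>1.03\,C.
$$
The right hand side of (\ref{old}) is asymptotic to $(C+D)\eps\ln(1/\eps)$, so it is exceeded when $D\le0.03\,C$. We do not determine the best constant for oscillators with $c^-\ne c^+$. For oscillators with $\eps$ fixed and $E\to\infty$, the bound of \cite{Sh2} already has the main term $C\eps F(E)$, and (\ref{mainA}) does not improve on it.
\end{remark}

\section{Applications to characteristics of quantum systems}

In this section $m=1$. If $H$ is the Hamiltonian of an $\ell$-mode oscillator with ground energy zero, then $d_H(x)\asymp x^\ell$ and $F(x)=\ell\ln x+O(1)$. For fixed $E$ and $\eps\to0$ we then have
\begin{equation}\label{osc}
\widehat\Phi(E,\eps)\le\ell\ln(1/\eps)+2\ln\ln(1/\eps)+O(1).
\end{equation}
Indeed, $\Phi(Ee^u)\le w(u)\doteq\ell u+2\ln(1+u)+k$ for all $u\ge0$ and some constant $k>0$. Since $\ln w$ is concave, $w(u)\le w(u_0)e^{t(u-u_0)}$ with $t=w'(u_0)/w(u_0)$. Take $u_0=\ln(2/\eps)$ and $\lambda=E$. For small $\eps$ we have $t\le1$, and so $\widehat\Phi\le w(u_0)$.

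\subsection{Coherent and mutual information of a channel}

Let $\Psi$ be a quantum channel and let $n=1$. As functions of an input state of finite entropy, the coherent information $I_c(\Psi,\cdot)$ and the mutual information $I(\Psi,\cdot)$ belong to $L(1,1,2)$ and $L(0,2,2)$, respectively (cf.\ \cite[Section 4.3]{Sh2}). Theorem \ref{T1}A gives the following bounds.

\begin{proposition}
For any channel $\Psi$ and any input states such that $\Tr H\rho,\Tr H\sigma\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps\le1$,
\begin{align*}
|I_c(\Psi,\rho)-I_c(\Psi,\sigma)|&\le2\eps\widehat\Phi+2g(\eps)+2\eps g(\widehat\Phi),\\
|I(\Psi,\rho)-I(\Psi,\sigma)|&\le\tfrac52\eps\widehat\Phi+2g(\eps)+2\eps g(\widehat\Phi).
\end{align*}
\end{proposition}

For an $\ell$-mode input and $\eps\to0$, the coefficients of $\eps\ln(1/\eps)$ in these bounds are $2\ell+2$ and $\frac52\ell+2$, by (\ref{osc}). Theorem 1 in \cite{Sh2} gives $4\ell+2$ in both cases. Under the Gibbs condition alone, Theorem \ref{T1}B gives faithful continuity bounds for both quantities, and Theorem \ref{T2}B gives a faithful semicontinuity bound for $I(\Psi,\cdot)$. None of these bounds depends on $\Psi$.

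\subsection{Quantum conditional entropy}

The extended conditional entropy belongs to $L(1,1,1)$ \cite[Section 3.2]{Sh}, so $C^*=C=2$. Theorem \ref{T1}A gives a version for arbitrary states of the energy-constrained bound in \cite[Section 4.4.1]{Sh}.

\begin{proposition}
For any states of a system $AB$ such that $\Tr H\rho_A,\Tr H\sigma_A\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps\le1$,
$$
|S(A|B)_\rho-S(A|B)_\sigma|\le2\eps\widehat\Phi+g(\eps)+\eps g(\widehat\Phi).
$$
\end{proposition}

In both regimes of Theorem \ref{T1}A the main term is $2\eps F(E/\eps)$, as it is for commuting states. For oscillators this main term also follows from Winter's bound \cite[Meta-Lemma 17]{W}, whose proof uses special properties of the conditional entropy.

\end{document}
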